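# AN ELEMENTARY PROOF OF THE EQUILIBRIUM CRITERION FOR MIXED-INTEGER LINEAR MARKETS IN COMPLETE LINEAR DESCRIPTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a market with fixed demand whose participants solve mixed-integer linear problems, each given in complete linear description. Hümbs, Martin, and Schewe showed that such a market has a competitive equilibrium with linear prices exactly if the LP-relaxation of the central planner's problem has a mixed-integer optimal solution. We give a short, self-contained proof of this theorem for arbitrary real data and possibly unbounded feasible sets. The prices come from a single induction, in which an inequality is either dropped or turned into an equation and the price vector is passed on unchanged. The proof uses no duality theorem, separation theorem, or limit, and no dual variables other than the prices.

*Key words and phrases.* Competitive equilibrium, Linear prices, Mixed-integer programming, Elementary proof.

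## 1. Introduction

Producers in a power market take discrete decisions, such as starting a plant. As a result, there may be no price vector at which their profit-maximizing outputs add up to the demand (Scarf 1994). One remedy is to price the discrete decisions as well (O'Neill et al. 2005), and another is to pay uplifts (Gribik, Hogan, and Pope 2007). It is therefore useful to know when linear prices suffice.

For exchange economies with indivisible goods, Bikhchandani and Mamer (1997) showed that this depends on whether a certain linear program has an integral optimal solution. Harks (2019) proved criteria of this type for resource allocation games, using Lagrangian duality and convexification. Independently, Hümbs, Martin, and Schewe (2022, Theorem 1) proved the criterion for mixed-integer linear participants in complete linear description. They compare the Karush–Kuhn–Tucker (KKT) systems of the participants with that of the central planner. They also sketch a second proof, based on minimal uplifts and a theorem of Geoffrion (1974).

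All of these proofs obtain the prices from a duality or multiplier theorem. That theorem carries the difficulty, since the criterion implies Farkas' lemma already for one participant without integer variables.

In this article we prove the theorem of Hümbs, Martin, and Schewe directly, under its original assumptions. The construction of the prices needs two facts. A linear function on a subspace of $\mathbb R^T$ extends to $\mathbb R^T$, and a segment joining the two sides of a hyperplane meets the hyperplane.

The method has predecessors. The closest is the proof of Farkas' lemma by Bartl (2012), which also proceeds by induction and asks whether one inequality can be dropped. The observation that an inequality which cannot be dropped is tight at the optimum underlies the algorithm of Seidel (1991). Inequalities are also turned into equations in the proof of Farkas' lemma by Conforti, Di Summa, and Zambelli (2007); see von Stengel (2022). Our contribution is to run such an induction on the statement that a price vector supports a given allocation. The inductive step then needs no computation, and neither Farkas' lemma nor the KKT conditions appear on the way.

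Section 2 contains the complete proof. Section 3, which is not needed for it, compares it with the earlier arguments.

## 2. Construction of linear prices

We first recall the model of Hümbs, Martin, and Schewe (2022) and state their theorem. Each participant $n\in\{1,\dots,N\}$ chooses a vector $z_n=(x_n,p_n)$ of auxiliary variables $x_n\in\mathbb R^m$ and outputs $p_n\in\mathbb R^T$, at cost $c_n^\top z_n$. With $m=m_I+m_C$ and $T=T_I+T_C$, its relaxed and its actual feasible set are

$$
\begin{aligned}
P_n&=\{(x_n,p_n)\ge 0 \mid A_n^{\mathrm{aux}}x_n+A_n^{\mathrm{prod}}p_n=b_n\},\\
X_n&=\{(x_n,p_n)\in P_n \mid x_n\in\mathbb Z^{m_I}\times\mathbb R^{m_C},\ p_n\in\mathbb Z^{T_I}\times\mathbb R^{T_C}\}.
\end{aligned}
$$

All data are real, and the sets may be unbounded. Given prices $\pi\in\mathbb R^T$, participant $n$ maximizes its profit, that is, it solves

$$
\min\{c_n^\top z_n-\pi^\top p_n \mid z_n\in X_n\}. \tag{1}
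$$

This problem is in *complete linear description* if $\operatorname{conv}X_n=P_n$.

**Definition 1** (Competitive equilibrium). *Let $d\in\mathbb R^T$ be the demand. Prices $\pi$ and an allocation $z=(z_1,\dots,z_N)$ form a competitive equilibrium if each $z_n$ is optimal for (1) and $\sum_n p_n=d$.*

Write $c=(c_1,\dots,c_N)$, $P=\prod_nP_n$ and $X=\prod_nX_n$. Let $B$ be the matrix with $Bz=\sum_np_n$, so that $M=\{z\mid Bz=d\}$ is the set of allocations that clear the market. The *central planner* minimizes $c^\top z$ over $X\cap M$. The LP-relaxation of this problem is

$$
\min\{c^\top z\mid z\in P\cap M\}. \tag{2}
$$

**Theorem 1** (Hümbs, Martin, and Schewe 2022). *Let every problem (1) be in complete linear description. Then a competitive equilibrium exists if and only if (2) has an optimal solution in $X$. More precisely, the equilibrium allocations are exactly the optimal solutions of (2) that lie in $X$.*

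The sum of the participants' objective functions is

$$
f_\pi(z)=c^\top z-\pi^\top Bz .
$$

We say that $\pi$ *supports $z^*$ on a set $S$* if $z^*$ lies in $S$ and minimizes $f_\pi$ over $S$. All market clearing allocations earn the same total revenue, so

$$
f_\pi(z)=c^\top z-\pi^\top d\qquad\text{for all } z\in M. \tag{3}
$$

The following lemma provides the prices. Its statement is a classical consequence of LP duality, which we do not use. The idea is that an inequality either does not matter to the planner or cuts off a cheaper allocation $w$. In the second case, every segment from a feasible point to $w$ passes through the face defined by that inequality, and it suffices to find prices for this face.

**Lemma 1.** *Let $S$ be any polyhedron in the space of allocations. If $z^*$ minimizes $c^\top z$ over $S\cap M$, then some $\pi\in\mathbb R^T$ supports $z^*$ on $S$.*

*Proof.* Describe $S$ by finitely many linear equations and inequalities. We use induction on the number of inequalities; equations are not counted.

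If there are no inequalities, then $S=z^*+V$ for a linear subspace $V$. For $h\in V$ with $Bh=0$, both points $z^*\pm h$ lie in $S\cap M$, so $c^\top h=0$. Hence $Bh\mapsto c^\top h$, for $h\in V$, is a well-defined linear function on $B(V)$. Extend it to a linear function $y\mapsto\pi^\top y$ on $\mathbb R^T$. Then $f_\pi$ is constant on $S$.

Otherwise, pick one inequality $g(z)\ge0$, where $g$ is affine. Let $Q$ arise from $S$ by dropping it, and let $F$ arise by replacing it with $g(z)=0$. Then $F\subseteq S\subseteq Q$, and both $F$ and $Q$ have one inequality fewer than $S$.

If $z^*$ minimizes $c^\top z$ over $Q\cap M$, then by induction some $\pi$ supports $z^*$ on $Q$, and hence on $S$. So assume that there is a point $w\in Q\cap M$ with $c^\top w<c^\top z^*$. Then $w\notin S$, that is, $g(w)<0$. As $Q$ is convex,

$$
\text{for every } z\in S,\text{ the segment }[z,w]\text{ meets }F. \tag{4}
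$$

The points of $[z^*,w]$ other than $z^*$ lie in $M$ and are cheaper than $z^*$, so they are not in $S$. Thus (4) gives $z^*\in F$. In particular $z^*$ minimizes $c^\top z$ over $F\cap M$, and by induction some $\pi$ supports $z^*$ on $F$.

The same $\pi$ supports $z^*$ on $S$. Indeed, $f_\pi(w)<f_\pi(z^*)$ by (3). If some $z\in S$ also had $f_\pi(z)<f_\pi(z^*)$, then this strict inequality would hold on all of $[z,w]$. By (4) it would hold at a point of $F$, contrary to the choice of $\pi$. $\square$

What remains is the usual decomposition argument behind the welfare theorems; compare Harks (2019, Lemma 2.2).

*Proof of Theorem 1.* For $z\in X\cap M$ and $\pi\in\mathbb R^T$, the following statements are equivalent.

- (a) The pair $(\pi,z)$ is a competitive equilibrium.
- (b) Each $z_n$ minimizes the objective function of (1) over $P_n$.
- (c) The prices $\pi$ support $z$ on $P$.

Here (a) and (b) are equivalent because a linear inequality holds on $X_n$ if and only if it holds on $\operatorname{conv}X_n=P_n$. Statements (b) and (c) are equivalent because $P$ is the product of the sets $P_n$ and $f_\pi$ is the sum of the participants' objective functions.

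An equilibrium allocation lies in $X\cap M$ and satisfies (c), so by (3) it is optimal for (2). Conversely, if $z\in X$ is optimal for (2), then Lemma 1 with $S=P$ yields prices satisfying (c), and hence (a). $\square$

As in the original proof, the complete linear description is needed in one direction only, here from (a) to (b).

Note also that convexity of $S$ would not suffice in Lemma 1. Let $S$ be the unit disc in the $(x,p)$-plane, with cost $x$ and market clearing condition $p=1$. The only point of $S\cap M$ is $(0,1)$, and it does not minimize $x-\pi p$ over $S$ for any $\pi$. The induction is the place where polyhedrality is used.

## 3. A special case and the relation to earlier proofs

In this section we first show that Farkas' lemma is essentially a special case of Theorem 1. We then compare the proof above with the earlier ones.

**Corollary 1** (Farkas' lemma). *Let $G\in\mathbb R^{T\times m}$ and $\gamma\in\mathbb R^m$. If $\gamma^\top x\ge0$ for all $x\ge0$ with $Gx=0$, then $G^\top\pi\le\gamma$ for some $\pi\in\mathbb R^T$.*

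*Proof.* Let $d$ be the all-ones vector. Take one participant without integer variables, with cost $\gamma^\top x$ and feasible set

$$
X_1=P_1=\{(x,p)\ge0\mid p-Gx=d\}.
$$

A feasible point clears the market exactly if $Gx=0$, so $(0,d)$ is optimal for (2). By Theorem 1 there is an equilibrium with some prices $\pi$ and allocation $(\hat x,d)$. Since $G\hat x=0$, we have $\gamma^\top\hat x\ge0$.

For each unit vector $e_j$ and small $\varepsilon>0$, the point $(\varepsilon e_j,\,d+\varepsilon Ge_j)$ lies in $X_1$. Therefore

$$
\varepsilon\gamma_j-\pi^\top(d+\varepsilon Ge_j)\ \ge\ \gamma^\top\hat x-\pi^\top d\ \ge\ -\pi^\top d,
$$

which gives $\gamma_j\ge(G^\top\pi)_j$. $\square$

Citing Farkas' lemma, strong LP duality, or the necessity of the KKT conditions thus shortens a proof of Theorem 1 only by moving its substance into the reference. We therefore count the proof of the cited result in the comparison.

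The shortest argument that we can extract from the earlier work keeps the equivalence of (a), (b) and (c), and takes $\pi$ from an optimal dual solution of (2). It already dispenses with the participants' KKT systems, with Geoffrion's theorem, and with the convexified game of Harks. Written out in the usual way, it reaches Lemma 1 in three stages.

1. Prove Farkas' lemma. Short proofs use either the induction of Bartl (2012), presented in detail by Dvorak and Kolmogorov (2026, Section 4), or the closedness of finitely generated cones and a nearest point argument (Kager 2022).
2. Turn the optimality of $z^*$ into a statement about a homogeneous system, for example by passing to the active constraints. Then apply Farkas' lemma to obtain multipliers for all constraints.
3. Use the signs of the multipliers and complementary slackness to eliminate all of them except $\pi$, and conclude that $\pi$ supports $z^*$.

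Our proof of Lemma 1 is about as long as the first stage alone, and the other two stages disappear.

The inductive step is also simpler than Bartl's. When an inequality cannot be dropped, his proof modifies all remaining linear forms, applies the induction hypothesis to the modified forms, computes one more multiplier, and checks its sign. In Lemma 1, the data $c$, $B$, $d$ and the point $z^*$ never change, and the prices returned by the induction hypothesis are already the answer. In exchange, our base case needs the extension of a linear function. This is the only place where anything is solved for.

## 4. Conclusion

For mixed-integer linear participants in complete linear description and a fixed demand, the equilibrium allocations are the mixed-integer optimal solutions of the relaxed central planner's problem. We have proved this theorem of Hümbs, Martin, and Schewe with one lemma and without duality theory. Each inequality is dropped or made an equation until an affine space remains. Linear algebra gives prices for that space, and a segment argument shows that the same prices work for the original market.
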